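# A SHARP REFLECTION THRESHOLD FOR THE COLEMAN–LI TRUST REGION METHOD ON STRONGLY CONVEX BOUND-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior trust region method of Branch, Coleman, and Li reflects its search direction off one bound per iteration. Here the number $m$ of variables that may be reflected is treated as a parameter. The objective is strongly convex and $C^2$ with bounded Hessian, Newton steps are exact, and the solution may be degenerate. The full-space method is shown to converge linearly on all such problems in $n$ variables if and only if $m\ge n-1$. The same threshold holds for a suitable three-dimensional subspace. With the usual two-dimensional subspace no value of $m$ suffices, already for $n=4$.

For every $m$, an explicit linear least-squares problem in $m+5$ variables is also given, with condition number arbitrarily close to one, on which the objective error after $k$ iterations is asymptotic to $4/(9k^2)$ from an open set of starting points. No strongly convex quadratic gives a slower order.

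**Key words.** interior method, trust region method, reflective path, degeneracy, rate of convergence, box constraints

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction.

Branch, Coleman, and Li [1] developed a subspace version (STIR) of the trust region interior reflective (TIR) method [2] for the problem

$$\min\{f(x): x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $l<u$ and infinite bounds are allowed. Each iteration searches along a scaled gradient and along a trust region direction, and the latter is reflected at the first bound that it meets. The earlier line search method [3] follows a path with many reflections. In [1] a single reflection greatly reduces the observed iteration counts, but it has no role in the convergence theorem. We ask how many reflections are needed to guarantee a good rate of convergence.

Throughout, $f\in C^2(\mathbb R^n)$ and

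$$\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\qquad \kappa=L/\mu .\tag{1.2}$$

The solution $x_*$ is *degenerate* if some variable is at a bound and has zero partial derivative there. The fast local convergence results in [1, 2, 3] exclude this case. Once it is allowed, linear convergence is the most that can be guaranteed: for $f(x)=x^2/2$ on $x\ge0$, the Newton step of the method halves $x$.

The closest earlier work is that of Heinkenschloss, Ulbrich, and Ulbrich [4]. They illustrate the difficulties of the Coleman–Li iteration at a degenerate solution, and they recover local superlinear convergence by changing the scaling and projecting the step; see also Kanzow and Klug [5]. Among first-order affine scaling methods, that of Hager, Mair, and Zhang [6] is locally R-linearly convergent at nondegenerate solutions, and Tseng, Bomze, and Schachinger [7] give sublinear upper bounds for quadratic objectives. Projected Newton methods [8, 9] obtain their guarantees by treating nearly active variables separately. We know of no earlier result that relates the rate of the reflective method to the number of reflections.

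We keep the scaling and the model of [1] and allow $m$ variables to be reflected. First, we show that the full-space method converges linearly on every problem (1.1)–(1.2) exactly when $m\ge n-1$. Second, we show that the two-dimensional subspace of [1] can lose linear convergence however large $m$ is, and that one additional vector repairs this. Third, we determine the worst-case order on quadratics for each fixed $m$. In particular, with a single reflection there is a six-variable least-squares problem on which $\|x_k-x_*\|$ decays only like $1/k$, although the trust region is never active and every step is accepted.

Section 2 defines the method, and section 3 estimates the decrease along the reflective path. The three results are stated in sections 4, 5, and 6, and section 7 lists what remains open. The theorems are proved in the Appendix.

## 2. The method with $m$ reflections.

Norms are Euclidean unless marked otherwise, and the iteration index is omitted where possible. Let $x$ be strictly feasible, $g=\nabla f(x)$, and $H=\nabla^2f(x)$. The *target bound* of variable $i$ is $l_i$ if $g_i\ge0$ and $u_i$ if $g_i<0$. If it is finite, let $\nu_i$ be its distance from $x_i$, and let $c_i=|g_i|/\nu_i$. Otherwise let $\nu_i=1$ and $c_i=0$. The scaling and the model of [1, 2] are

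$$D=\operatorname{diag}(\nu_i^{-1/2}),\qquad C=\operatorname{diag}(c_i),\qquad M=H+C,\qquad \psi(s)=g^Ts+\tfrac12s^TMs .$$

With $P$ denoting the diagonal part of $M$, define

$$q=-D^{-2}g,\qquad s^N=-M^{-1}g,\qquad w=-P^{-1}g .$$

These are the scaled gradient direction, the Newton step, and the first direction generated by diagonally preconditioned conjugate gradients on $Ms=-g$. The vector $w$ is essentially the direction of [6], with the diagonal of $H$ in place of a scalar.

The trust region direction $p$ solves

$$\min\{\psi(s):\|Ds\|\le\Delta,\ s\in\mathcal S\},\tag{2.1}$$

where the subspace $\mathcal S$ always contains $q$ and $s^N$. TIR uses $\mathcal S=\mathbb R^n$, and STIR uses $\mathcal S=\operatorname{span}\{q,s^N\}$. Since $t=1$ minimizes $\psi(tp)$ on $[0,1]$,

$$p^TMp\le-g^Tp,\qquad\text{and hence}\qquad -\psi(p)\ge\tfrac\mu2\|p\|^2 .\tag{2.2}$$

Let $R:\mathbb R^n\to\mathcal F$ be the reflective transformation of [3]. Its component $R_i:\mathbb R\to[l_i,u_i]$ is the identity on $[l_i,u_i]$ and is symmetric about each finite endpoint. Each $R_i$ is 1-Lipschitz, so the reflective path $d(t)=R(x+tp)-x$ satisfies

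$$|d_i(t)|\le t|p_i|\qquad(t\ge0).\tag{2.3}$$

Let $t_i\in(0,\infty]$ be the time at which $x_i+tp_i$ reaches a bound. Let $T_m$ be the $(m+1)$st smallest of $t_1,\dots,t_n$, with $T_m=\infty$ for $m\ge n$. Up to time $T_m$, at most $m$ variables have been reflected. The set of trial steps is

$$\mathcal T_m=\{d(t):0\le t\le\min(1,T_m)\}\ \cup\ \{\tau q:\tau\ge0,\ \|\tau Dq\|\le\Delta,\ x+\tau q\in\mathcal F\}.$$

By (2.3), $\mathcal T_m$ lies in the trust region. The method is given in Fig. 1.

> Fix $0<\eta_1<\eta_2<1$, $0<\gamma_0\le\gamma_1<1<\gamma_2$, $0<\theta_l<1$, and $c_\theta,\Lambda,\Delta_0>0$. Let $x_0\in\operatorname{int}(\mathcal F)$.
>
> For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Compute $p_k$ from (2.1), and let $\bar s_k$ minimize $\psi_k$ over $\mathcal T_m$.
> 2. Put $s_k=\theta_k\bar s_k$, where $\theta_k=1$ if $x_k+\bar s_k$ is strictly feasible. Otherwise $\theta_k\in[\theta_l,1)$, with $1-\theta_k\le c_\theta\|p_k\|$ for a step on the path and $1-\theta_k\le c_\theta\|q_k\|$ for a step along $q_k$.
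> 3. Put $\rho_k=\big(f(x_k+s_k)-f(x_k)+\frac12s_k^TC_ks_k\big)/\psi_k(s_k)$. Accept $x_{k+1}=x_k+s_k$ if $\rho_k>\eta_1$, and keep $x_{k+1}=x_k$ otherwise.
> 4. Choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_2\Delta_k]$, with $\Delta_{k+1}\le\gamma_1\Delta_k$ if $\rho_k\le\eta_1$, and $\Delta_{k+1}\ge\min(\Delta_k,\Lambda)$ if $\rho_k\ge\eta_2$.

FIG. 1. *The interior trust region method with $m$ reflections.*

Step 4 includes the update in [1, Fig. 5]. For $m=1$, Step 1 is the best-of-three rule in [1, section 2], up to two conventions: the path ends by $t=1$, and a variable that bounces between its two bounds is counted once. Neither convention affects our examples. In them no variable has two finite bounds, and either $T_m<1$ or $x+p$ is strictly feasible.

An *implementation* is a deterministic rule for the choices left open in Fig. 1 that uses only quantities already computed. We write

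$$e_k=f(x_k)-f(x_*)\ge\tfrac\mu2\|x_k-x_*\|^2,\qquad \Delta_*=\min(\Delta_0,\Lambda).$$

Convergence is *linear* if the method terminates or $\limsup e_{k+1}/e_k<1$. Note that

$$\rho_k-1=\frac{f(x_k+s_k)-f(x_k)-g_k^Ts_k-\frac12s_k^TH_ks_k}{\psi_k(s_k)} .\tag{2.4}$$

As long as all ratios are at least $\eta_2$, the radius stays at least $\Delta_*$. This is always so when $f$ is quadratic.

## 3. Decrease along the reflective path.

In [1, 2] the matrix $C$ arises from differentiating the scaled optimality conditions. It has a second meaning: it bounds the first-order cost of any number of reflections.

**LEMMA 1.** *For every $s\in\mathbb R^n$,*

$$g^T\big(R(x+s)-x\big)\le g^Ts+\tfrac12s^TCs .\tag{3.1}$$

*Moreover, $C$ is the smallest nonnegative diagonal matrix with this property.*

*Proof.* Consider one coordinate; by symmetry assume $g_i\ge0$. If $l_i=-\infty$, then $R_i(x_i+s_i)\le x_i+s_i$, which suffices. Otherwise

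$$R_i(x_i+s_i)-l_i\le|\nu_i+s_i|\le\frac{(\nu_i+s_i)^2+\nu_i^2}{2\nu_i}=\nu_i+s_i+\frac{s_i^2}{2\nu_i}.$$

Subtract $\nu_i$ and multiply by $g_i$. Summing over the coordinates gives (3.1).

For minimality, let $l_i$ be finite and let $s$ have the single nonzero component $s_i=-2\nu_i$. Then $R(x+s)=x$, so any admissible diagonal entry $c$ satisfies $0\le-2g_i\nu_i+2c\nu_i^2$. □

The bound on $|\nu_i+s_i|$ used here is the classical one behind iteratively reweighted least squares.

**LEMMA 2.** *If $p\ne0$ satisfies (2.2), then $T_{n-1}>1$ and*

$$\psi(d(t))\le(t-\kappa t^2)\,g^Tp\quad(t\ge0).\qquad\text{In particular,}\quad \psi\Big(d\Big(\frac1{2\kappa}\Big)\Big)\le\frac{\psi(p)}{4\kappa}.\tag{3.2}$$

*Proof.* Suppose that $t_i\le1$ for all $i$. If $g_ip_i<0$, variable $i$ moves toward its target bound. That bound is then finite and $\nu_i\le|p_i|$, so $c_ip_i^2\ge-g_ip_i$. The last inequality is trivial for the other indices. Hence $p^TCp\ge-g^Tp\ge p^TMp>p^TCp$, a contradiction.

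Next, (3.1) and (2.3) give

$$\psi(d(t))\le t\,g^Tp+t^2p^TCp+\tfrac L2t^2\|p\|^2\le t\,g^Tp+\kappa t^2p^TMp .$$

Now apply (2.2) and $g^Tp\le\psi(p)$. □

Thus, when $m\ge n-1$, the path retains the fraction $1/(4\kappa)$ of the decrease in (2.1), a subproblem that does not impose the bounds. It remains to compare that decrease with the error.

**LEMMA 3.** *Let $e=f(x)-f(x_*)$ and $\lambda^2=\sum_i g_i^2/(\mu+c_i)$. Then $x+w\in\mathcal F$, and*

$$\tfrac89e\le\lambda^2\le\kappa\,w^TPw\le2\kappa^2e,\tag{3.3}$$

$$\psi(\tau w)\le-\frac{4\tau}{9\kappa}\,e\qquad(0\le\tau\le1/\kappa).\tag{3.4}$$

*Also $\|Dw\|^2\le\|w\|_1+\|w\|^2$, and $\|Dw\|^2\le\sum_i(u_i-l_i)$ if $\mathcal F$ is bounded.*

*Proof.* Each nonzero $w_i$ points toward the target bound, and $|w_i|\le\nu_i$ when that bound is finite. This gives feasibility and both bounds on $\|Dw\|$.

Put $r=x_*-x$. By strong convexity, $e\le\sum_i(-g_ir_i-\frac\mu2r_i^2)$. Terms with $g_ir_i\ge0$ are nonpositive. For the others, feasibility of $x_*$ gives $c_ir_i^2\le|g_ir_i|$, so

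$$|g_ir_i|-\tfrac\mu2r_i^2\le\tfrac32|g_ir_i|-\tfrac12(\mu+c_i)r_i^2\le\frac{9g_i^2}{8(\mu+c_i)} .$$

This proves the first inequality in (3.3). The second follows from $P\preceq\kappa(\mu I+C)$. Since $LI\preceq\kappa P$,

$$f(x_*)\le f(x+w/\kappa)\le f(x)-\frac{w^TPw}{2\kappa},$$

which is the third. Finally, $M\preceq\kappa P$ gives $\psi(\tau w)\le-\frac\tau2w^TPw$ for $0\le\tau\le1/\kappa$, and (3.4) follows from (3.3). □

## 4. The reflection threshold.

These estimates yield a linear rate with no assumption on degeneracy.

**THEOREM 4.** *Assume (1.2), $m\ge n-1$, and $w_k\in\mathcal S_k$ for all $k$. Then, from every strictly feasible $x_0$, the method either terminates at $x_*$ or satisfies*

$$e_{k+1}\le\Big(1-\frac{\eta_2\theta_l}{9\kappa^3}\Big)e_k\tag{4.1}$$

*for all sufficiently large $k$. If $f$ is quadratic, $\mathcal F$ is bounded, and $\Delta_*^2\ge\sum_i(u_i-l_i)$, then (4.1) holds at every iteration.*

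The factor in (4.1) depends neither on $n$ nor on the distance from $x_0$ to the boundary. The additional reflections are inexpensive, since evaluating $\psi(d(t))$ takes one Hessian-vector product and $O(n)$ other operations for any $m$. Exact minimization on the path is not essential either. One of the values $t=1,\frac12,\frac14,\dots$ lies in $[\frac1{4\kappa},\frac1{2\kappa}]$, and it achieves three quarters of the decrease guaranteed in (3.2).

With one reflection fewer the conclusion fails. We write $A_k\asymp B_k$ if $A_k/B_k$ stays between two positive constants.

**THEOREM 5.** *Let $0\le m\le n-2$ and $\kappa_0>1$. Fix the constants in Fig. 1 and an implementation, with any subspaces containing $q_k$ and $s_k^N$. Then there are a function satisfying (1.2) with $\kappa\le\kappa_0$ and a starting point such that, on $\mathcal F=\{x\ge0\}$, every iteration has $p_k=s_k^N$ and $\rho_k\ge\eta_2$, but $\|x_k-x_*\|\asymp k^{-8}$.*

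**COROLLARY 6.** *Let $\mathcal S_k=\mathbb R^n$ or $\mathcal S_k=\operatorname{span}\{q_k,s_k^N,w_k\}$. An implementation of Fig. 1 converges linearly on every problem (1.1)–(1.2) in $n$ variables, from every strictly feasible point, if and only if $m\ge n-1$.*

The threshold concerns the trial steps of [1], in which $q$ is the fallback direction. If $w$ replaces $q$ in the definition of $\mathcal T_m$, then (3.4) and the proof of Theorem 4 give linear convergence with $m=0$.

## 5. The two-dimensional subspace.

Theorem 4 does not cover STIR, whose subspace need not contain $w_k$. This omission is harmless in an iteration with $p=s^N$, because then $\psi(p)\le\psi(\tau w)$ for all $\tau$. Near a degenerate solution, however, $\|Ds^N\|$ can be large even though $\|s^N\|$ is small.

Byrd, Schnabel, and Shultz [10] observed that two-dimensional minimization can be far from optimal on a single ill-conditioned subproblem. The scaling $D$ can produce such a loss at every iteration of a well-conditioned problem.

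**THEOREM 7.** *Let $n=4$, $m\ge0$, and $\kappa_0>1$. Fix the constants in Fig. 1 and an implementation with $\mathcal S_k=\operatorname{span}\{q_k,s_k^N\}$. Then there are a problem (1.1)–(1.2) with $\kappa\le\kappa_0$ and a starting point such that every $x_k+p_k$ is strictly feasible and every $\rho_k\ge\eta_2$, but $\|x_k-x_*\|\asymp k^{-8}$.*

Hence, with unlimited reflections and degeneracy allowed, the full-space method has a guarantee that the two-dimensional method lacks. This does not conflict with [1, Theorem 3], which asserts no rate at degenerate solutions.

## 6. Quadratic problems.

The functions in Theorems 5 and 7 are built by interpolation along one trajectory, in the manner of [11, 12], and only $C^2$ smoothness is claimed for them. With a few more variables than in Theorem 5, slow convergence occurs on a fixed quadratic and persists under perturbation of the starting point.

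Let $0<\sigma\le1$, $h_1=1$, and $h_2,\dots,h_{m+1}\in[\frac78,1]$. In the $m+5$ variables $x=(b,a,\tilde a,y,z_1,\dots,z_{m+1})$, consider

$$f(x)=\frac12\Big[(b+1)^2+a^2+\tilde a^2+(y-\sigma\tilde a)^2+\sum_{i=1}^{m+1}h_i\big(z_i-\sigma(\tilde a-a)\big)^2\Big],\tag{6.1}$$

where $y$ is free and all other variables are nonnegative. The solution is $x_*=0$. The Hessian tends to $I$ as $\sigma\to0$ and $h_i\to1$.

**THEOREM 8.** *Fix $m\ge0$ and the constants in Fig. 1. There is a nonempty open set of starting points, with $x_*$ in its closure, from which every run of the method on (6.1) has $p_k=s_k^N$ and $\rho_k=1$ for all $k$, and*

$$\lim_{k\to\infty}k^2e_k=\frac49,\qquad \lim_{k\to\infty}k\,\|x_k-x_*\|=\frac23\sqrt{2+\sigma^2}.$$

*This holds for all subspaces containing $q_k$ and $s_k^N$, in particular for TIR and STIR.*

The iteration alternates between the two kinds of step. The bound on $b$ limits the step along $q$ to $\tau\approx1$, so that $a$ decreases by only about $a^2$. The variable $y$ lags behind $\sigma\tilde a$, and this lag tilts the Newton direction toward the bounds $z_i=0$. All $m+1$ of these bounds are reached in time $O(a)$, so the reflective step also decreases $a$ by only $O(a^2)$. The next gradient step restores the configuration.

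The order in Theorem 8 is the worst possible. The following bound uses only the decrease along $q$ and is of the same type as the first-order bounds in [7].

**THEOREM 9.** *If $f$ is a strongly convex quadratic, then every infinite run of the method, for any $m\ge0$, satisfies $e_k=O(k^{-2})$ and $\|x_k-x_*\|=O(k^{-1})$.*

## 7. Conclusion.

Under (1.2), reflecting $n-1$ variables is necessary and sufficient to guarantee linear convergence of the full-space method in Fig. 1. The subspace method has the same threshold once the diagonally preconditioned gradient is added to its subspace. For any fixed number of reflections, the worst-case objective error on strongly convex quadratics has exact order $k^{-2}$.

Two questions remain open for quadratics: the rate when $n-4\le m\le n-2$, and whether the failure in Theorem 7 can occur. Our results are worst-case statements in exact arithmetic. Inexact Newton steps and nonconvex objectives have not been analyzed.

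## Appendix A.

**Proof of Theorem 4.** Let $\tau=\kappa^{-1}\min\{1,\Delta/\|Dw\|\}$. Then $\tau w$ is feasible for (2.1), so $\psi(p)\le\psi(\tau w)$. By Lemma 2, $d(1/(2\kappa))\in\mathcal T_m$. By convexity, $\psi(s)\le\theta_l\psi(\bar s)$. Combining these facts with (3.2) and (3.4) gives

$$-\psi_k(s_k)\ \ge\ -\frac{\theta_l}{4\kappa}\psi_k(p_k)\ \ge\ \frac{\theta_l}{9\kappa^3}\min\Big\{1,\frac{\Delta_k}{\|D_kw_k\|}\Big\}\,e_k .\tag{A.1}$$

We also have

$$-\psi_k(s_k)\ge\frac{\theta_l\mu}{8\kappa}\|s_k\|^2,\qquad \mu\|s_k\|^2\le8\kappa^2e_k .\tag{A.2}$$

If $\bar s$ is on the path, the first inequality follows from $\|s\|\le\|p\|$, (A.1), and (2.2). Otherwise $\bar s$ minimizes $\psi$ on the segment $[0,\bar s]$, so $-\psi(\bar s)\ge\frac\mu2\|\bar s\|^2$, which suffices. For the second inequality, put $A=\mu I+C$. Since $\psi(s)\le0$,

$$s^TAs\le s^TMs\le-2g^Ts\le2\lambda(s^TAs)^{1/2}.$$

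Thus $\mu\|s\|^2\le4\lambda^2$, and (3.3) applies.

An accepted step satisfies $e_{k+1}\le e_k+\rho_k\psi_k(s_k)$, so $e_k$ is nonincreasing. By (A.2), all iterates and trial points lie in a fixed ball, on which $\nabla^2f$ is uniformly continuous. By (2.4) and (A.2), there is then a $\delta>0$ such that $\|s_k\|\le\delta$ implies $\rho_k\ge\eta_2$. With $V=\sup_k\|D_k^{-1}\|<\infty$ we have $\|s_k\|\le V\Delta_k$. Step 4 and induction give

$$\Delta_k\ge\min\{\Delta_*,\gamma_0\delta/V\}\quad\text{for all }k .$$

An infinite run therefore has infinitely many accepted steps. By Lemma 3, $\mu\|w_k\|^2\le2\kappa e_k$, so $\|D_kw_k\|$ is bounded. Hence (A.1) shows that each accepted step reduces $e_k$ by a fixed factor, and $e_k\to0$. It follows that $s_k\to0$ and $D_kw_k\to0$. For large $k$, then, $\rho_k\ge\eta_2$ and the minimum in (A.1) equals 1. This gives (4.1).

Under the additional hypotheses, $\rho_k=1$ and $\Delta_k\ge\Delta_*\ge\|D_kw_k\|$ for every $k$, so (4.1) holds from the start. □

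For Theorems 5 and 7 we first prescribe the data seen by the method and then construct the function.

**LEMMA 10.** *Let $x_k\to0$ have strictly decreasing first coordinates $a_k$, and put $\delta_k=\frac13\min_{j\ne k}|a_j-a_k|$. Let vectors $g_k$ and symmetric matrices $H_k$ satisfy*

$$\epsilon_k:=\|g_k-x_k\|/\delta_k+\|H_k-I\|\to0 .$$

*Then there is an $f\in C^2(\mathbb R^n)$ with $f(0)=0$, $\nabla f(0)=0$, and*

$$f(x_k)=\tfrac12\|x_k\|^2,\qquad\nabla f(x_k)=g_k,\qquad\nabla^2f(x_k)=H_k,\qquad \sup_x\|\nabla^2f(x)-I\|\le K\sup_k\epsilon_k,$$

*where $K$ depends only on $n$.*

*Proof.* Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near 0. Define

$$\phi_k(x)=\chi\Big(\frac{x-x_k}{\delta_k}\Big)\Big[(g_k-x_k)^T(x-x_k)+\tfrac12(x-x_k)^T(H_k-I)(x-x_k)\Big].$$

The supports are disjoint and exclude 0, and $\|\nabla^j\phi_k\|\le K\epsilon_k\delta_k^{2-j}$ for $j=0,1,2$. So $\sum_k\phi_k$ converges uniformly together with its first two derivatives. Take $f=\frac12\|x\|^2+\sum_k\phi_k$. □

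*The common construction.* Let $a\in(0,\bar a]$ be the first coordinate of the current point, and put

$$\alpha=a^{1/8},\qquad\zeta=a^{5/4}.$$

The symbols $O$, $o$, and $\asymp$ refer to $a\to0$. They are uniform in the iteration and in $\Delta\ge\Delta_*$, and $\bar a$ is taken sufficiently small.

At every point evaluated we report the value $\frac12\|x\|^2$. At an iterate we prescribe $g$, which determines $C$ and $D$, and we prescribe the vector $s^N$. We then report $H=I+E$, where $E$ is Powell's symmetric secant correction

$$E=\frac{r(s^N)^T+s^Nr^T}{\|s^N\|^2}-\frac{(r^Ts^N)\,s^N(s^N)^T}{\|s^N\|^4},\qquad r=-g-(I+C)s^N .\tag{A.3}$$

Since $Es^N=r$, the prescribed vector is indeed the Newton step. Also $\|E\|\le3\|r\|/\|s^N\|$.

In each construction we shall verify that the data, the step $s$, and the first coordinate $a^+$ of $x+s$ satisfy

$$\begin{gathered}\|x\|=(1+o(1))a,\qquad\|g-x\|=O(a^{6/5}),\qquad\|E\|=o(1),\\ \|s\|=O(\alpha a),\qquad\psi(s)\le-\tfrac14\theta_l\alpha a^2,\qquad a-a^+\asymp\alpha a .\end{gathered}\tag{A.4}$$

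These estimates suffice. The numerator in (2.4) is $(x-g)^Ts-\frac12s^TEs=o(\alpha a^2)$. Hence $\rho\ge\eta_2$, the step is accepted, and the next radius is again at least $\Delta_*$. From $a_k-a_{k+1}\asymp a_k^{9/8}$ we obtain $a_{k+1}^{-1/8}-a_k^{-1/8}\asymp1$, so $\|x_k\|\asymp k^{-8}$.

Moreover $\delta_k\asymp a_k^{9/8}$ and $6/5>9/8$. Thus $\epsilon_k\to0$, and $\sup_k\epsilon_k\to0$ as $\bar a\to0$. Lemma 10 gives a function with $\kappa\le\kappa_0$ and minimizer $0$ on which the implementation produces exactly these iterates.

**Proof of Theorem 5.** Write $x=(a,z_1,\dots,z_{n-1})$. We start with, and maintain, $0<z_i\le a^2$. Choose distinct numbers $t_i\in[\frac34\alpha,\alpha]$ and prescribe

$$g=(a,-\zeta,\dots,-\zeta),\qquad s^N=\Big(-\frac a2,-\frac{z_1}{t_1},\dots,-\frac{z_{n-1}}{t_{n-1}}\Big).$$

Then $\nu=(a,1,\dots,1)$ and $C=\operatorname{diag}(1,0,\dots,0)$. In (A.3), $\|r\|=O(\zeta)$, so $\|E\|=O(a^{1/4})$. Since $\|Ds^N\|^2=O(a)$, we have $p=s^N$.

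The variable $a$ reaches its bound at time 2, and $z_i$ does so at time $t_i$. Because $m+1\le n-1$, the time $T=T_m$ lies in $[\frac34\alpha,\alpha]$. On $[0,T]$, except at breakpoints,

$$\frac{d}{dt}\psi(d(t))=\big(g+Md(t)\big)^Td'(t)=-\big(\tfrac12+o(1)\big)a^2 .$$

The best point of the path is therefore $d(T)$, and $\psi(d(T))\le-\frac14\alpha a^2=-\frac14a^{17/8}$.

On the other hand, $q=(-a^2,\zeta,\dots,\zeta)$ satisfies $-g^Tq=O(\zeta^2)$ and $q^TMq\ge\frac12\zeta^2$. Hence $\psi(\tau q)\ge-O(a^{5/2})$ for all $\tau$, and the method takes $s=\theta d(T)$. This gives $a^+=a(1-\theta T/2)$ and, since $|1-T/t_i|\le\frac13$,

$$0<z_i^+=z_i\big(1-\theta+\theta|1-T/t_i|\big)\le\big(1-\tfrac23\theta_l\big)a^2\le(a^+)^2 .$$

The invariant is preserved and (A.4) holds. □

**Proof of Theorem 7.** Write $x=(a,y,z_1,z_2)$, with $y$ free and the other variables nonnegative. We start with

$$|y|\le a^{6/5},\qquad0<z_1\le a^8/\Delta^2,\qquad0<z_2\le a^3,\tag{A.5}$$

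and maintain these conditions with the roles of $z_1$ and $z_2$ exchanged after each iteration. Prescribe $g=(a,-\zeta,z_1,z_2)$. Then

$$\nu=(a,1,z_1,z_2),\qquad C=\operatorname{diag}(1,0,1,1),\qquad q=(-a^2,\zeta,-z_1^2,-z_2^2).$$

For a parameter $\omega\in[0,2]$, to be chosen below, let

$$s^N=\Big(-\frac a2,\,-\frac y\alpha,\ \xi,\,-\frac{\omega z_2}\alpha\Big),$$

where $\xi>0$ is determined by $\|Ds^N\|=\Delta/\alpha$. Such a $\xi$ exists because the other three components contribute $o(\alpha^{-2})$ to $\|Ds^N\|^2$. It satisfies $\xi\le\Delta\sqrt{z_1}/\alpha\le a^4/\alpha$. In (A.3), $\|r\|=O(a^{6/5}/\alpha)=o(a)$, so $\|E\|=o(1)$. All estimates are uniform in $\omega$.

We have $s^N/a\to(-\frac12,0,0,0)$ and $q/\zeta\to(0,1,0,0)$. Write $p=\beta s^N+\tau q$. The pair $(\beta,\tau)$ minimizes a strictly convex quadratic over an ellipse. Both depend continuously on $\omega$, and hence so does $(\beta,\tau)$.

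From $\psi(p)\le0$ we get $\|p\|=O(a)$, and so $|\tau|\zeta=O(a)$. Since $\|Dq\|=O(\zeta)$, the trust region constraint gives $|\beta|\Delta/\alpha\le\Delta+O(a)$. Thus

$$|\beta|\le\alpha(1+O(a)).\tag{A.6}$$

Put $\varphi(t)=t-t^2/2$. Since $Ms^N=-g$,

$$\psi(\beta s^N+\tau q)=\varphi(\beta)\,g^Ts^N+(1-\beta)\tau\,g^Tq+\tfrac12\tau^2q^TMq .$$

Here $-g^Ts^N=(\frac12+o(1))a^2$, while $-g^Tq$ and $q^TMq$ both equal $(1+o(1))\zeta^2$. The vector $\alpha s^N$ is feasible for (2.1), so

$$(1-\beta)\tau\,g^Tq+\tfrac12\tau^2q^TMq\le\big(\varphi(\beta)-\varphi(\alpha)\big)(-g^Ts^N).$$

By (A.6), the right side is at most $O(\alpha a^3)=o(\zeta^2)$. Therefore $\tau=O(1)$. The left side is at least $-O(\zeta^2)$, so $\beta\ge\varphi(\beta)\ge\varphi(\alpha)-O(a^{1/2})$. Together with (A.6), this gives $\beta=(1+o(1))\alpha$.

The components of $x+p$ are consequently

$$\begin{aligned}a^+&=a-\big(\tfrac12+o(1)\big)\alpha a,&\qquad y^+&=(1-\beta/\alpha)y+\tau\zeta=o(a^{6/5}),\\ z_1^+&=z_1(1-\tau z_1)+\beta\xi,&\qquad z_2^+&=z_2\,(1-\omega\beta/\alpha-\tau z_2).\end{aligned}$$

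Thus $0<z_1^+=O(a^4)$. The value $z_2^+$ is positive at $\omega=0$ and negative at $\omega=2$. By continuity we can choose $\omega$ so that

$$0<z_2^+\le\frac{(a/2)^8}{(\gamma_2\Delta)^2}.$$

Now $x+p$ is strictly feasible. For every $m$, the set $\mathcal T_m$ therefore contains $p$ and lies in the feasible set of (2.1). Hence $s=p$. The next radius is at most $\gamma_2\Delta$, so (A.5) holds at the new point with $z_1$ and $z_2$ exchanged. Finally, $\|p\|=O(\alpha a)$ and $\psi(p)\le\psi(\alpha s^N)\le-\frac14\alpha a^2$, so (A.4) holds. □

**Proof of Theorem 8.** Since $f$ is quadratic, $\rho_k=1$ and $\Delta_k\ge\Delta_*$. For $a>0$, introduce coordinates $(b,a,X,Y,Z_1,\dots,Z_{m+1})$ by

$$\ell:=\sigma(\tilde a-a)=\sigma^3a^3X,\qquad r:=y-\sigma\tilde a=\sigma a^2Y,\qquad z_i=\sigma^3a^3Z_i,$$

and put $\bar Z=\max_iZ_i$. We first compute both candidate steps in the region

$$\mathcal W:\qquad0<a<\bar a,\quad0<b<a^4,\quad\tfrac12<Y<2,\quad0<Z_i<X<3 .$$

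All $O$ terms are uniform on $\mathcal W$, and $\bar a$ is sufficiently small. There $\tilde a=a+O(a^3)$ and

$$g_b=1+b,\quad g_a=a+O(a^3),\quad g_{\tilde a}=a-\sigma r+O(a^3),\quad g_y=r,\quad g_{z_i}=-h_i(\ell-z_i)<0 .$$

Hence

$$\nu=(b,a,\tilde a,1,\dots,1),\qquad C=\operatorname{diag}\Big(\frac{1+b}b,\frac{g_a}a,\frac{g_{\tilde a}}{\tilde a},0,\dots,0\Big).$$

*The gradient candidate.* We have

$$q=\big(-b(1+b),\,-ag_a,\,-\tilde ag_{\tilde a},\,-r,\ h_1(\ell-z_1),\dots,h_{m+1}(\ell-z_{m+1})\big).$$

Thus $\|q\|=O(a^2)$, $\|Dq\|^2=-g^Tq=2a^3+O(a^4)$, and $q^TMq=O(a^4)$. The segment along $q$ ends when $b$ reaches zero, at $\tau=1/(1+b)$, and $\psi$ decreases along all of it. The best value is

$$-2a^3(1+O(a)).\tag{A.7}$$

If this candidate is selected, Step 2 gives $s=\tau q$ with $\tau=1-O(a^2)$. Then

$$r^+=(1-\tau)r+\tau\sigma\tilde ag_{\tilde a}=\sigma a^2+O(a^3),\qquad \ell^+=\ell-\tau\sigma(\tilde ag_{\tilde a}-ag_a)=\ell+\sigma^2ar+O(a^4).$$

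The new coordinates are

$$\begin{gathered}b^+=O(a^6),\qquad a^+=a-a^2+O(a^4),\qquad Y^+=1+O(a),\\ X^+=X+Y+O(a),\qquad Z_i^+=Z_i+h_i(X-Z_i)+O(a).\end{gathered}\tag{A.8}$$

*The reflective candidate.* The Newton equations read $\nabla f(x+s^N)+Cs^N=0$. The rows for $y$ and $z_i$ say that the residuals $r$ and $z_i-\ell$ vanish at $x+s^N$. The other three rows then decouple, and

$$s^N_b=-\frac{b(1+b)}{1+2b},\qquad s^N_a=-\frac{a^2}{a+g_a}=-\frac a2+O(a^3),\qquad s^N_{\tilde a}=-\frac{\tilde a^2}{\tilde a+g_{\tilde a}}=-\frac a2-\frac{\sigma r}4+O(a^3),$$

$$s^N_y=\sigma s^N_{\tilde a}-r,\qquad s^N_{z_i}=\sigma(s^N_{\tilde a}-s^N_a)+\ell-z_i=-\tfrac14\sigma^3a^2Y+O(a^3).$$

Since $\|Ds^N\|^2=O(a)$, we have $p=s^N$, and $\|p\|=O(a)$. The variables $b,a,\tilde a$ reach their bounds after time 1. The variable $z_i$ reaches zero at time $(4aZ_i/Y)(1+O(a))$. There are exactly $m+1$ variables $z_i$, so

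$$T:=T_m=\frac{4a\bar Z}{Y}(1+O(a)).$$

On $[0,T]$, except at breakpoints, $g^Td'(t)=-a^2+O(a^3)$ and $d(t)^TMd'(t)=O(Ta^2)$. The large entry of $C$ contributes only $O(Tb)$ to the latter. Hence the best point of the path is $d(T)$, with value

$$-\frac{4\bar Z}{Y}\,a^3(1+O(a)).\tag{A.9}$$

If this candidate is selected, then $\theta=1-O(a)$ and

$$r^+=(1-\theta T)r,\qquad\ell^+=\ell+\theta T\sigma(p_{\tilde a}-p_a),\qquad z_i^+=(1-\theta)z_i+\theta|z_i+Tp_{z_i}| .$$

The new coordinates are

$$\begin{gathered}0<b^+\le b,\qquad a^+=a-\frac{2\bar Z}Ya^2+O(a^3),\qquad Y^+=Y+O(a),\\ X^+=X-\bar Z+O(a),\qquad Z_i^+=\bar Z-Z_i+O(a).\end{gathered}\tag{A.10}$$

*The cycle.* Consider the nonempty open subset of $\mathcal W$

$$\mathcal U:\qquad0<a<\bar a,\quad0<b<a^4,\quad|X-1|<\tfrac1{10},\quad|Y-1|<\tfrac1{20},\quad0<Z_i<\tfrac14 .$$

Its closure contains $x_*$. In $\mathcal U$ we have $4\bar Z/Y<1.1$. By (A.7) and (A.9), the gradient candidate is selected.

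By (A.8), the next point lies in $\mathcal W$. Since $h_1=1$ and $h_i\le1$, it has $\bar Z^+=X+O(a)$. Thus $4\bar Z^+/Y^+>3$, and the reflective candidate is selected next. Composing (A.8) with (A.10) gives

$$\begin{gathered}b^{++}=O(a^6),\qquad a^{++}=a-(1+2X)a^2+O(a^3),\qquad Y^{++}=1+O(a),\\ X^{++}=Y+O(a),\qquad Z_i^{++}=(1-h_i)(X-Z_i)+O(a).\end{gathered}\tag{A.11}$$

Here $(1-h_i)(X-Z_i)<0.14$, and $b^{++}$ and $Z_i^{++}$ are positive by strict feasibility. So two iterations map $\mathcal U$ into itself.

By (A.11), $a\to0$, and after two cycles $X=1+O(a)$ at the start of each cycle. Every further cycle increases $1/a$ by $3+O(a)$. Since $a^+/a\to1$, the value $a_k$ at iteration $k$ satisfies $ka_k\to2/3$. Finally, on $\mathcal W$,

$$f(x)-f(0)=a^2+O(a^4),\qquad\|x\|=a\sqrt{2+\sigma^2}+O(a^2).$$

Both limits follow. □

The example does not depend on several bounds being reached at once. By (A.11), $Z_i\to(1-h_i)/(2-h_i)$ at the start of a cycle. In the reflective steps, the hitting time of $z_i$ divided by $T_m$ therefore tends to $1/(2-h_i)$. These limits are distinct when the weights are.

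**Proof of Theorem 9.** Let $G=\|Dq\|^2=-g^Tq=\sum_i\nu_ig_i^2$. The point $x+\tau q$ is feasible for $0\le\tau\le1/\|g\|_\infty$, and

$$q^TMq\le\big(L\max_i\nu_i+\|g\|_\infty\big)G .$$

The iterates are bounded and $\Delta_k\ge\Delta_*$. Hence there is a $\tau_0>0$, independent of $k$, such that $\tau_0q\in\mathcal T_m$ and $\psi(\tau_0q)\le-\tau_0G/2$. Since $\rho_k=1$,

$$e_{k+1}\le e_k-\tfrac12\theta_l\tau_0G_k .$$

If the target bound of variable $i$ is finite, then $\mu+c_i\ge\mu^{1/3}c_i^{2/3}$ gives

$$\frac{g_i^2}{\mu+c_i}\le\mu^{-1/3}(\nu_ig_i^2)^{2/3}.$$

If it is infinite, the left side is at most $\mu^{-1}\|g\|^{2/3}(\nu_ig_i^2)^{2/3}$. By (3.3), $e_k=O(G_k^{2/3})$. Therefore $e_{k+1}\le e_k-ce_k^{3/2}$ for some $c>0$, which implies $e_{k+1}^{-1/2}\ge e_k^{-1/2}+c/2$. This gives $e_k=O(k^{-2})$, and strong convexity gives the bound on $\|x_k-x_*\|$. □

## REFERENCES

[1] M. A. Branch, T. F. Coleman, and Y. Li, *A subspace, interior, and conjugate gradient method for large-scale bound-constrained minimization problems*, SIAM J. Sci. Comput., 21 (1999), pp. 1–23.

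[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] T. F. Coleman and Y. Li, *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*, Math. Programming, 67 (1994), pp. 189–224.

[4] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

[5] C. Kanzow and A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[6] W. W. Hager, B. A. Mair, and H. Zhang, *An affine-scaling interior-point CBB method for box-constrained optimization*, Math. Program., 119 (2009), pp. 1–32.

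[7] P. Tseng, I. M. Bomze, and W. Schachinger, *A first-order interior-point method for linearly constrained smooth optimization*, Math. Program., 127 (2011), pp. 399–424.

[8] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[9] Y. Xie and S. J. Wright, *Complexity of a Projected Newton-CG Method for Optimization with Bounds*, arXiv:2103.15989, 2021.

[10] R. H. Byrd, R. B. Schnabel, and G. A. Shultz, *Approximate solution of the trust region problem by minimization over two-dimensional subspaces*, Math. Programming, 40 (1988), pp. 247–263.

[11] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[12] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.
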